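# A Short Proof of the Local Taylor Expansion of the Value Function for a Stabilizable Bilinear Parabolic Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite-horizon problem with quadratic cost and scalar control is studied for a bilinear parabolic equation with stabilizable linearization. Breiten, Kunisch, and Pfeiffer proved that, for small initial states, a sequence of generalized Lyapunov equations yields Taylor approximations of the value function and nearly optimal feedback laws. A short proof of their theorem is given. In a suitable equivalent norm, the Lyapunov equation of order $k$ gains a factor $1/k$. The formal series therefore converges near the origin and solves the Hamilton-Jacobi-Bellman equation exactly. Completing the square identifies its sum with the value function, and the error estimates become bounds on the tail of a geometric series. They hold on a ball that does not depend on the order of the expansion.

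*Keywords:* bilinear control systems, value function, generalized Lyapunov equations, majorant method, polynomial feedback laws.

*AMS Classification:* 49J20, 49N35, 93D15.

## 1 Introduction

This article concerns the problem

$$
\mathcal V(y_0):=\inf_{u\in L^2(0,\infty)}\mathcal J(u,y_0),\qquad 
\mathcal J(u,y_0):=\frac12\int_0^\infty\|y(t)\|_Y^2\,dt+\frac\alpha2\int_0^\infty u(t)^2\,dt, \tag{P}
$$

where $\alpha>0$ and $y$ solves

$$
\dot y=Ay+(Ny+B)u,\qquad y(0)=y_0. \tag{1}
$$

The equation is posed in a Gelfand triple $V\subset Y\subset V^*$. The operator $A$ satisfies a Gårding inequality, $N$ is bounded from $V$ to $Y$ and from $Y$ to $V^*$, $B$ belongs to $Y$, and $(A,B)$ is exponentially stabilizable. These standing assumptions are detailed in subsection 2.1.

Breiten, Kunisch, and Pfeiffer [4] construct symmetric multilinear forms $\mathcal T_k$ on $Y^k$, from a Riccati equation for $k=2$ and from generalized Lyapunov equations for $k\ge3$. For $p\geq 2$ they set

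$$
\mathcal V_p(y)=\sum_{k=2}^p\frac1{k!}\mathcal T_k(y,\dots,y),\qquad \mathbf u_p(y)=-\frac1\alpha D\mathcal V_p(y)(Ny+B).
$$

They show that, for small $y_0$, the closed-loop system

$$
\dot y=Ay+(Ny+B)\mathbf u_p(y),\qquad y(0)=y_0 \tag{2}
$$

has a solution $y_p$, which generates the control $\mathbf U_p(y_0)=\mathbf u_p(y_p(\cdot))$. Their main result [4, Theorems 30 and 32] states that, for some optimal control $\bar u$ with state $\bar y$,

$$
\begin{aligned}
|\mathcal V(y_0)-\mathcal V_p(y_0)|&=\mathcal O(\|y_0\|_Y^{p+1}),\\
\mathcal J(\mathbf U_p(y_0),y_0)-\mathcal V(y_0)&=\mathcal O(\|y_0\|_Y^{p+1}),\\
\|\bar y-y_p\|_{W_\infty}+\|\bar u-\mathbf U_p(y_0)\|_{L^2(0,\infty)}&=\mathcal O(\|y_0\|_Y^{(p+1)/2}),
\end{aligned} \tag{3}
$$

where $W_\infty$ is the parabolic energy space on $(0,\infty)$.

Our purpose is to prove this result more simply, by treating $p=\infty$ first. The forms $\mathcal T_k$ are chosen so that the full series $\mathcal V_\infty$ formally solves the Hamilton-Jacobi-Bellman (HJB) equation

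$$
D\mathcal V(y)Ay=\frac1{2\alpha}\big(D\mathcal V(y)(Ny+B)\big)^2-\frac12\|y\|_Y^2. \tag{4}
$$

We measure its terms in the norm given by

$$
|z|^2:=\int_0^\infty\|e^{A_\Pi t}z\|_V^2\,dt,\qquad z\in Y, \tag{5}
$$

where $A_\Pi$ is the closed-loop operator of the linearized problem. In this norm, solving the $k$-th Lyapunov equation absorbs the unbounded operator $N$ and also gains a factor $1/k$, which compensates for the derivatives in (4). Convergence then follows from a scalar quadratic inequality.

With an exact solution of (4) at hand, one identity gives the existence and uniqueness of the optimal control and the equality $\mathcal V=\mathcal V_\infty$ near $0$. We obtain (3) with the exponents $p+1$, $2p$, and $p$, on a ball independent of $p$.

Several parts of the proof in [4] are no longer needed:

- the perturbed cost functional and the estimates of its remainder;
- the existence of minimizers by weak compactness;
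- dynamic programming and the proof that $\mathcal V$ is continuous;
- higher regularity of the state, and the limit passages from $y_0\in V$ to $y_0\in Y$;
- the symmetrization calculus for multilinear forms.

We now turn to earlier work. The power series method, and its justification for analytic systems in finite dimensions, are due to Al'brekht [1] and Lukes [9]. Majorant arguments go back to Cauchy and Lyapunov. Sadegh and Almubarak [10, Lemmas 3.3 and 3.4] showed, in finite dimensions, that a change of coordinates given by a Lyapunov equation makes the linear equations of the method well conditioned uniformly in the degree. They take analyticity from [9]. Our Lemma 3 is a parabolic counterpart of their observation. Krener [7] derives expansions for reaction-diffusion equations by completing the square degree by degree.

The closest works are [4] and its sequel [5]. From [4] we take the integral formula for the Lyapunov equations, the fixed-point treatment of (2), and the use of a completed square. All three are proved below in the form needed. In [5], a sensitivity analysis shows that $\mathcal V$ is of class $C^\infty$ near $0$ and improves the order of the control error to $p$. That article also allows an observation operator in the cost, which we do not consider. We claim no novelty for the exponents. In contrast with the sensitivity approach, our proof uses no adjoint state, optimality system, or implicit function theorem. To our knowledge, the convergence of the series has not been proved before for this infinite-dimensional problem.

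Section 2 contains the assumptions and the properties of the norm (5). In section 3 the series is constructed and shown to converge. Section 4 treats the closed-loop systems, and section 5 identifies the optimal control. The main result is Theorem 12 in section 6. Two routine lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Assumptions and state equation

Let $V\subset Y\subset V^*$ be real separable Hilbert spaces with dense and continuous embeddings. The following is assumed throughout.

**(H1)** $A\in\mathcal L(V,V^*)$, and there are $\nu>0$ and $\lambda\in\mathbb R$ such that $-\langle Av,v\rangle\ge\nu\|v\|_V^2-\lambda\|v\|_Y^2$ for all $v\in V$.

**(H2)** $B\in Y$, and $N\in\mathcal L(V,Y)$ extends to an element of $\mathcal L(Y,V^*)$.

**(H3)** For some $F\in\mathcal L(Y,\mathbb R)$, the semigroup generated by $A+BF$ on $Y$ is exponentially stable.

These conditions follow from (A1), (A2), and (A4) in [4], where the extension property of $N$ is written $N^*\in\mathcal L(V,Y)$. We do not use the remaining assumptions of [4]: the interpolation condition (A3), the condition $N\in\mathcal L(\mathcal D(A),V)$, and the compactness of $V\subset Y$ (which implies separability).

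The domain $\mathcal D(A)=\{v\in V: Av\in Y\}$ is dense in $Y$. With its graph norm, it embeds continuously in $V$ by (H1). We set
$$
W(0,T)=\{y\in L^2(0,T;V):\dot y\in L^2(0,T;V^*)\},\qquad W_\infty=W(0,\infty).
$$
These spaces embed continuously in the bounded continuous $Y$-valued functions, and elements of $W_\infty$ tend to $0$ in $Y$ as $t\to\infty$. We write $L^2$ and $L^2(X)$ for $L^2(0,\infty)$ and $L^2(0,\infty;X)$. The letter $C$ denotes constants that depend only on the spaces and on $A,N,B,\alpha$. In particular, **$C$ never depends on $k$ or $p$.**

We use two classical results of the linear theory.

*Lions' theorem* ([8, Chapter 3], [3, Part II]). An operator $A$ satisfying (H1) generates a $C_0$-semigroup on $Y$. For $T<\infty$, $y_0\in Y$, and $f\in L^2(0,T;V^*)$, the problem $\dot y=Ay+f$, $y(0)=y_0$ has a unique solution in $W(0,T)$. It depends continuously on $(y_0,f)$, and it is given by the variation of constants formula if $f\in L^2(0,T;Y)$. If $\lambda=0$, one may take $T=\infty$.

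*The Riccati equation* ([6, Theorem 6.2.7]). There is a unique nonnegative self-adjoint $\Pi\in\mathcal L(Y)$ such that

$$
2\langle\Pi y,Ay\rangle+\|y\|_Y^2-\tfrac1\alpha\langle\Pi B,y\rangle^2=0\qquad\text{for all }y\in\mathcal D(A). \tag{6}
$$

The operator $A_\Pi y:=Ay-\frac1\alpha\langle\Pi B,y\rangle B$, with domain $\mathcal D(A)$, generates an exponentially stable semigroup $E(t)=e^{A_\Pi t}$.

By (H2), on any interval $I$,

$$
\|uNy\|_{L^2(I;V^*)}\le C\|u\|_{L^2(I)}\|y\|_{L^\infty(I;Y)}. \tag{7}
$$

The next two lemmas are standard and are proved in the Appendix.

**Lemma 1.** *For $y_0\in Y$ and $f\in L^2(V^*)$, the solution $L(y_0,f)$ of $\dot y=A_\Pi y+f$, $y(0)=y_0$ belongs to $W_\infty$, and*
$$
\|L(y_0,f)\|_{W_\infty}\le C\big(\|y_0\|_Y+\|f\|_{L^2(V^*)}\big).
$$

**Lemma 2.** *For $y_0\in Y$ and $u\in L^2$, equation (1) has a unique solution $S(u,y_0)$ that lies in $W(0,T)$ for all $T<\infty$. There is $\varepsilon>0$ such that, whenever $\mathcal J(u,y_0)\le\varepsilon$, this solution belongs to $W_\infty$ and*
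$$
\|S(u,y_0)\|_{W_\infty}\le C\big(\|y_0\|_Y+\mathcal J(u,y_0)^{1/2}\big).
$$

### 2.2 An adapted norm and homogeneous polynomials

For $z\in Y$, the symbol $|z|$ always refers to (5).

**Lemma 3.** *The map $|\cdot|$ is a Hilbert norm on $Y$, equivalent to $\|\cdot\|_Y$. For all $z\in Y$, the function $t\mapsto|E(t)z|$ is nonincreasing, and for all $k\ge2$,*

$$
\int_0^\infty\|E(t)z\|_V^2\,|E(t)z|^{k-2}\,dt=\frac2k\,|z|^k. \tag{8}
$$

*Proof.* The function $y=E(\cdot)z$ depends linearly on $z$, and $|z|=\|y\|_{L^2(V)}$. Lemma 1 gives $|z|\le C\|z\|_Y$. Since $\dot y=A_\Pi y$ and $A_\Pi\in\mathcal L(V,V^*)$, we also have $\|z\|_Y\le C\|y\|_{W_\infty}\le C|z|$.

By the semigroup property,
$$
\varphi(t):=|E(t)z|^2=\int_t^\infty\|y(s)\|_V^2\,ds.
$$
Thus $\varphi$ decreases to $0$, and the integrand in (8) equals $-\varphi'\varphi^{k/2-1}=-\frac2k(\varphi^{k/2})'$. ∎

From now on we add $\sup_{t\geq 0}|y(t)|$ to the usual norm of $W_\infty$. The resulting norm is equivalent and satisfies $|y(t)|\le\|y\|_{W_\infty}$.

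A *homogeneous polynomial of degree $k$* on $Y$ is a function $P(y)=T(y,\dots,y)$, where $T$ is a bounded $k$-linear form. One can choose $T$ symmetric, and it is then unique. Set $\|P\|=\sup_{|y|\le1}|P(y)|$. A theorem of Banach [2], valid for any Hilbert norm, states that the symmetric form satisfies
$$
|T(z_1,\dots,z_k)|\le\|P\|\,|z_1|\cdots|z_k|.
$$
Since $DP(y)w=kT(w,y,\dots,y)$, it follows that

$$
|DP(y)w|\le k\|P\|\,|y|^{k-1}|w|, \tag{9}
$$

$$
|DP(y)w-DP(z)w|\le k(k-1)\|P\|\,\rho^{k-2}\,|y-z|\,|w|\qquad\text{if }|y|,|z|\le\rho. \tag{10}
$$

## 3 Construction and convergence of the series

### 3.1 The generalized Lyapunov equations

We look for a solution of (4) of the form $\sum_{k\ge2}P_k$, where $P_k$ is a homogeneous polynomial of degree $k$ and $P_2(y)=\frac12\langle\Pi y,y\rangle$. Put $P_1=0$. The part of degree $i\geq 1$ of $\sum_kDP_k(y)(Ny+B)$ is

$$
q_i(y):=DP_{i+1}(y)B+DP_i(y)Ny,\qquad y\in V. \tag{11}
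$$

In particular, $q_1(y)=\langle\Pi B,y\rangle$. Comparing terms of degree $k$ in (4) leads to the equations

$$
DP_k(y)Ay=H_k(y)\qquad\text{for all }y\in\mathcal D(A), \tag{12}
$$

where, for $y\in V$,

$$
H_2(y):=\frac{q_1(y)^2}{2\alpha}-\frac12\|y\|_Y^2,\qquad 
H_k(y):=\frac1{2\alpha}\sum_{i=1}^{k-1}q_i(y)q_{k-i}(y)\quad(k\ge3).
$$

For $k=2$, this is (6). For $k\ge3$, the unknown $P_k$ enters $H_k$ only through the term $\frac1\alpha q_1(y)DP_k(y)B$. Moving this term to the left shows that (12) is equivalent to

$$
DP_k(y)A_\Pi y=Q_k(y):=\frac1\alpha q_1(y)\,DP_{k-1}(y)Ny+\frac1{2\alpha}\sum_{i=2}^{k-2}q_i(y)q_{k-i}(y). \tag{13}
$$

The function $Q_k$ involves only $P_2,\dots,P_{k-1}$.

**Proposition 4.** *There is a unique sequence $(P_k)_{k\ge3}$ of homogeneous polynomials on $Y$, with $P_k$ of degree $k$, that satisfies (13) on $\mathcal D(A)$. It is given by*

$$
P_k(z)=-\int_0^\infty Q_k(E(t)z)\,dt. \tag{14}
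$$

*Proof.* Suppose that $P_2,\dots,P_{k-1}$ are known. Each term of $Q_k$ contains $N$ at most twice. Hence $Q_k(y)=R(y,\dots,y)$ for a $k$-linear form $R$ on $V^k$, not necessarily symmetric, such that for some $c_k$,
$$
|R(z_1,\dots,z_k)|\le c_k\|z_1\|_V\|z_2\|_V|z_3|\cdots|z_k|.
$$
By Lemma 3 and the Cauchy-Schwarz inequality, for all $z_1,\dots,z_k\in Y$,
$$
\int_0^\infty|R(E(t)z_1,\dots,E(t)z_k)|\,dt\le c_k|z_1|\cdots|z_k|.
$$
So (14) defines a homogeneous polynomial on $Y$, and $P_k(E(t)z)=-\int_t^\infty Q_k(E(s)z)\,ds$.

If $z\in\mathcal D(A)$, then $E(\cdot)z$ is of class $C^1$ in $Y$ and continuous in $V$. Differentiating the last identity at $t=0$ gives (13). Conversely, integrating (13) along $E(\cdot)z$ shows that any solution satisfies (14) on $\mathcal D(A)$, hence on $Y$ by density. ∎

**Remark 5.** Let $\mathcal T_k$ and $\mathcal R_k$ be the symmetric forms whose restrictions to the diagonal are $k!\,P_k$ and $2\alpha\,k!\,Q_k$. A symmetric form is determined by its diagonal, so (13) is equivalent to
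$$
\sum_{i=1}^k\mathcal T_k(z_1,\dots,A_\Pi z_i,\dots,z_k)=\frac1{2\alpha}\mathcal R_k(z_1,\dots,z_k)\qquad\text{on }\mathcal D(A)^k.
$$
This is the generalized Lyapunov equation of [4], normalized as in Theorem 12 and section 7 there. Indeed, the forms denoted there by $\mathcal C_i+i\mathcal G_i$ and $\mathcal G_{k-1}$ have diagonals $i!\,q_i(y)$ and $(k-2)!\,DP_{k-1}(y)Ny$. Thus $\mathcal V_p=\sum_{k=2}^pP_k$ and $\mathbf u_p$ are the approximations and feedback laws of [4].

### 3.2 A majorant estimate

**Theorem 6.** *There is $r>0$ such that $m_k:=k\|P_k\|\le Cr^{-k}$ for all $k\ge2$.*

*Proof.* *Step 1: a scalar recursion.* For $y\in V$, both $|y|$ and $|Ny|$ are at most $C\|y\|_V$. With $m_1=0$, estimate (9) gives

$$
|DP_i(y)Ny|\le Cm_i\|y\|_V|y|^{i-1},\qquad |q_i(y)|\le C(m_i+m_{i+1})\|y\|_V|y|^{i-1}. \tag{15}
$$

Hence $|Q_k(y)|\le Cb_k\|y\|_V^2|y|^{k-2}$, where
$$
b_k:=m_{k-1}+\sum_{i=2}^{k-2}(m_i+m_{i+1})(m_{k-i}+m_{k-i+1}).
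$$
By (14) and (8), $\|P_k\|\le 2Cb_k/k$. There is therefore $c\ge1$, independent of $k$, such that

$$
m_k\le c\,b_k\qquad\text{for all }k\ge3. \tag{16}
$$

*Step 2: summation.* Let $\theta=1/(8c)$, and define $r>0$ by $r(m_2+\theta)=\theta/(2c)$. For $n\geq 2$, set
$$
\sigma_n=\sum_{k=3}^nm_kr^{k-2},\qquad\tau_n=\sum_{k=2}^nm_kr^{k-1}=r(m_2+\sigma_n).
$$
Multiply (16) by $r^{k-2}=r^{i-1}r^{k-i-1}$ and sum over $3\le k\le n+1$. This yields
$$
\sigma_{n+1}\le c\,\tau_n+c\Big(\sum_{i=2}^{n-1}(m_i+m_{i+1})r^{i-1}\Big)^2\le c\,\tau_n+c\,(\tau_n+\sigma_n)^2 .
$$
If $\sigma_n\le\theta$, then $\tau_n\le\theta/(2c)\le\theta$, and so $\sigma_{n+1}\le\theta/2+4c\theta^2=\theta$. Since $\sigma_2=0$, induction gives $\sigma_n\le\theta$ for all $n$. In particular, $m_k\le\theta r^{2-k}$ for $k\ge3$. ∎

By Theorem 6 and (9), the series $\mathcal V_\infty:=\sum_{k\ge2}P_k$ converges for $|y|<r$ and can be differentiated term by term. For $y\in V$ with $|y|<r$, we set
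$$
\mathbf u_\infty(y)=-\frac1\alpha D\mathcal V_\infty(y)(Ny+B).
$$

**Corollary 7.** *For $y\in V$ with $|y|\le r/2$,*

$$
\sum_{k\ge2}|H_k(y)|\le C\|y\|_V^2,\qquad\sum_{k\ge2}H_k(y)=\frac\alpha2\mathbf u_\infty(y)^2-\frac12\|y\|_Y^2. \tag{17}
$$

*For $2\le p<\infty$, $z\in Y$ with $|z|\le r/2$, and $y\in W_\infty$ with $\|y\|_{W_\infty}\le r/2$,*

$$
|\mathcal V_\infty(z)-\mathcal V_p(z)|\le C\Big(\frac{|z|}r\Big)^{p+1},\qquad
\|\mathbf u_\infty(y)-\mathbf u_p(y)\|_{L^2}\le C\Big(\frac{\|y\|_{W_\infty}}r\Big)^{p}. \tag{18}
$$

*Proof.* By (15) and Theorem 6, $\sum_i|q_i(y)|\le C\|y\|_V$ and $\sum_iq_i(y)=-\alpha\mathbf u_\infty(y)$. Squaring these series gives (17).

The first estimate in (18) is a bound on a geometric tail. For the second, note that $|y|\,|Ny+B|\le C\|y\|_V$ at almost every time. By (9),
$$
|\mathbf u_\infty(y)-\mathbf u_p(y)|\le C\|y\|_V\sum_{k>p}m_k|y|^{k-2}\le C\|y\|_V\,(|y|/r)^{p-1}.
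$$
It remains to take the $L^2$-norm in time. ∎

## 4 Well-posedness of the closed-loop systems

All orders, including $p=\infty$, are treated together. Let $\Omega_\rho$ denote the closed ball of $W_\infty$ with center $0$ and radius $\rho$.

**Proposition 8.** *There are $\rho\in(0,r/2]$ and $\delta_0>0$ such that, for all $2\le p\le\infty$ and $\|y_0\|_Y\le\delta_0$, system (2) has a unique solution $y_p$ in $\Omega_\rho$. Both $y_p$ and $\mathbf U_p(y_0):=\mathbf u_p(y_p)\in L^2$ are Lipschitz continuous in $y_0$, and*

$$
\|y_p\|_{W_\infty}+\|\mathbf U_p(y_0)\|_{L^2}\le C\|y_0\|_Y. \tag{19}
$$

*Proof.* The nonlinear part of the feedback law is
$$
e_p(y):=\mathbf u_p(y)+\frac1\alpha q_1(y)=-\frac1\alpha\sum_{k=3}^pDP_k(y)B-\frac1\alpha\sum_{k=2}^pDP_k(y)Ny .
$$
With $F_p(y):=e_p(y)B+\mathbf u_p(y)Ny$, system (2) reads $\dot y=A_\Pi y+F_p(y)$, $y(0)=y_0$.

Let $\rho\le r/2$. The constants below do not depend on $\rho$. By Theorem 6, $\sum_{k\ge3}km_k\rho^{k-2}\le C\rho$. Hence (9) and (10) give, for $y,z\in V$ with $|y|,|z|\le\rho$,
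$$
|e_p(y)-e_p(z)|\le C\big(\rho\|y-z\|_V+\|z\|_V|y-z|\big).
$$
For $y,z\in\Omega_\rho$, taking $L^2$-norms in time yields

$$
\|e_p(y)-e_p(z)\|_{L^2}\le C\rho\|y-z\|_{W_\infty},\qquad
\|\mathbf u_p(y)-\mathbf u_p(z)\|_{L^2}\le C\|y-z\|_{W_\infty}. \tag{20}
$$

In particular, $\|\mathbf u_p(z)\|_{L^2}\le C\rho$. By (7), each term on the right of
$$
F_p(y)-F_p(z)=(e_p(y)-e_p(z))B+(\mathbf u_p(y)-\mathbf u_p(z))Ny+\mathbf u_p(z)N(y-z)
$$
has norm at most $C\rho\|y-z\|_{W_\infty}$ in $L^2(V^*)$. Using Lemma 1, we fix $\rho$ such that, for all $p$ and all $y,z\in\Omega_\rho$,

$$
\|L(0,F_p(y)-F_p(z))\|_{W_\infty}\le\tfrac12\|y-z\|_{W_\infty}. \tag{21}
$$

We then fix $\delta_0$ such that $\|L(y_0,0)\|_{W_\infty}\le\rho/2$ for $\|y_0\|_Y\le\delta_0$.

Since $F_p(0)=0$, the map $y\mapsto L(y_0,F_p(y))$ is a contraction of $\Omega_\rho$ into itself. Its fixed point is the required solution. By (21), the fixed points for $y_0$ and $\tilde y_0$ differ in norm by at most $2\|L(y_0-\tilde y_0,0)\|_{W_\infty}$. Together with (20), this proves the Lipschitz continuity. Taking $\tilde y_0=0$ gives (19). ∎

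By the uniqueness in Lemma 2, $y_p=S(\mathbf U_p(y_0),y_0)$.

**Remark 9.** For finite $p$, uniqueness also holds without the restriction to $\Omega_\rho$. For $y,z\in V$ in a bounded subset of $Y$, (9) and (10) give $|\mathbf u_p(y)-\mathbf u_p(z)|\le K(\|y-z\|_V+\|z\|_V|y-z|)$, where $K$ depends on $p$ and on the subset. If $y,z\in W(0,T)$ solve (2), testing the equation for $w=y-z$ with $w$ and using Young's inequality gives
$$
\tfrac{d}{dt}\|w\|_Y^2\le K'(1+\|y\|_V^2+\|z\|_V^2)\|w\|_Y^2.
$$
Gronwall's lemma then gives $w=0$. This fact is not used below.

## 5 Identification of the optimal control

**Lemma 10.** *Let $u\in L^2$ and $y_0\in Y$ be such that $y:=S(u,y_0)\in\Omega_\rho$. Then*

$$
\mathcal J(u,y_0)=\mathcal V_\infty(y_0)+\frac\alpha2\|u-\mathbf u_\infty(y)\|_{L^2}^2. \tag{22}
$$

*Proof.* Let $f=(Ny+B)u$. Since $y\in L^2(V)$ and $N\in\mathcal L(V,Y)$, we have $f\in L^1(0,T;Y)$ for every $T<\infty$. For $h>0$, consider the time averages
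$$
y^h(t)=\frac1h\int_t^{t+h}y(s)\,ds,\qquad f^h(t)=\frac1h\int_t^{t+h}f(s)\,ds .
$$
The function $y^h$ takes values in $V$, is of class $C^1$ in $Y$, and satisfies $\dot y^h=Ay^h+f^h$. As $\dot y^h(t)$ and $f^h(t)$ lie in $Y$, it follows that $y^h(t)\in\mathcal D(A)$. The ordinary chain rule and (12) give
$$
P_k(y^h(T))-P_k(y^h(0))=\int_0^T\big(H_k(y^h)+DP_k(y^h)f^h\big)\,dt .
$$
As $h\to0$, we have $y^h\to y$ in $C([0,T];Y)\cap L^2(0,T;V)$ and $f^h\to f$ in $L^1(0,T;Y)$. By (11), $q_i(y^h)\to q_i(y)$ in $L^2(0,T)$ for each $i$. The identity therefore holds with $(y,f)$ in place of $(y^h,f^h)$.

We now sum over $k$. By (17), (9), and Theorem 6, the partial sums of the integrands are dominated by the integrable function $C(\|y\|_V^2+|f|)$. Using (17) and $D\mathcal V_\infty(y)f=-\alpha u\,\mathbf u_\infty(y)$, we obtain
$$
\mathcal V_\infty(y(T))-\mathcal V_\infty(y_0)=\int_0^T\Big(\frac\alpha2\big(u-\mathbf u_\infty(y)\big)^2-\frac12\|y\|_Y^2-\frac\alpha2u^2\Big)\,dt .
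$$
Since $y(T)\to0$ in $Y$, letting $T\to\infty$ proves (22). ∎

**Proposition 11.** *There is $\delta_1\in(0,\delta_0]$ such that, for $\|y_0\|_Y\le\delta_1$, the control $\mathbf U_\infty(y_0)$ is the unique solution of (P), and $\mathcal V(y_0)=\mathcal V_\infty(y_0)$.*

*Proof.* By (22) and (19),
$$
\mathcal V_\infty(y_0)=\mathcal J(\mathbf U_\infty(y_0),y_0)\le C\|y_0\|_Y^2.
$$
Let $u\in L^2$ be any control with $\mathcal J(u,y_0)\le\mathcal V_\infty(y_0)$. If $\delta_1$ is small enough, independently of $u$, Lemma 2 shows that $y=S(u,y_0)$ lies in $\Omega_\rho$. Then (22) forces $u=\mathbf u_\infty(y)$. Thus $y$ solves (2) with $p=\infty$, and Proposition 8 gives $y=y_\infty$ and $u=\mathbf U_\infty(y_0)$. Every other control therefore has a strictly larger cost. ∎

## 6 Error estimates for the polynomial approximations

**Theorem 12.** *Assume (H1)–(H3). There are $\delta>0$ and $M>0$, with $M\delta\le\frac12$, such that the following holds for all $y_0\in Y$ with $\|y_0\|_Y\le\delta$. Problem (P) has a unique solution $\bar u$, with state $\bar y$, and*
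$$
\mathcal V(y_0)=\sum_{k=2}^\infty\frac1{k!}\mathcal T_k(y_0,\dots,y_0).
$$
*For every integer $p\ge2$, the closed-loop system (2) is well posed in the sense of Proposition 8, and*

$$
|\mathcal V(y_0)-\mathcal V_p(y_0)|\le(M\|y_0\|_Y)^{p+1}, \tag{23}
$$

$$
0\le\mathcal J(\mathbf U_p(y_0),y_0)-\mathcal V(y_0)\le(M\|y_0\|_Y)^{2p}, \tag{24}
$$

$$
\|\bar y-y_p\|_{W_\infty}+\|\bar u-\mathbf U_p(y_0)\|_{L^2}\le(M\|y_0\|_Y)^{p}. \tag{25}
$$

*Proof.* Let $\|y_0\|_Y\le\delta_1$. Proposition 11 gives the first assertions, with $\bar u=\mathbf U_\infty(y_0)$ and $\bar y=y_\infty$.

*Step 1: the value function.* Since $|y_0|\le\|\bar y\|_{W_\infty}\le r/2$, estimate (18) gives
$$
|\mathcal V(y_0)-\mathcal V_p(y_0)|\le C(C\|y_0\|_Y)^{p+1}.
$$

*Step 2: the cost.* By (22), (18), and (19),
$$
\mathcal J(\mathbf U_p(y_0),y_0)-\mathcal V(y_0)=\frac\alpha2\|\mathbf u_p(y_p)-\mathbf u_\infty(y_p)\|_{L^2}^2\le C(C\|y_0\|_Y)^{2p}.
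$$

*Step 3: the state and the control.* Set $d=\mathbf u_\infty(\bar y)-\mathbf u_p(\bar y)$. By (18) and (19), $\|d\|_{L^2}\le C(C\|y_0\|_Y)^p$. Subtracting the two closed-loop equations gives
$$
\bar y-y_p=L\big(0,F_p(\bar y)-F_p(y_p)\big)+L\big(0,(N\bar y+B)d\big).
$$
By (21), the first term has norm at most $\frac12\|\bar y-y_p\|_{W_\infty}$. Lemma 1 and (7) then yield $\|\bar y-y_p\|_{W_\infty}\le C\|d\|_{L^2}$. Finally,
$$
\bar u-\mathbf U_p(y_0)=d+\mathbf u_p(\bar y)-\mathbf u_p(y_p),
$$
so (20) gives $\|\bar u-\mathbf U_p(y_0)\|_{L^2}\le C\|d\|_{L^2}$.

None of these constants depends on $p$. Hence (23)–(25) hold for a single $M$, and we take $\delta=\min(\delta_1,1/(2M))$. ∎

Since $2p\ge p+1$ and $M\|y_0\|_Y\le1$, estimates (23)–(25) imply all of (3). Theorem 12 thus contains Theorems 30 and 32 of [4]. It applies in particular to the Fokker-Planck problem whose assumptions are verified in [4, section 8].

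## 7 Conclusions

Under (H1)–(H3), the Taylor series of the value function converges on a ball around the steady state, and the error estimates of [4] follow by truncating it. On a sufficiently small fixed ball, the errors in value, cost, state, and control decay geometrically with the order. The main ingredient is identity (8). The result is local, and the radius given by the majorant argument is not claimed to be sharp.

## Appendix: Proofs

*Proof of Lemma 1.* Since $A_\Pi-A\in\mathcal L(Y)$, there is $\mu>0$ such that $A_\Pi-\mu I$ satisfies (H1) with $\lambda=0$. By Lions' theorem, $y=L(y_0,f)$ exists and is unique on bounded intervals. By the same theorem, the solution of
$$
\dot z=(A_\Pi-\mu I)z+f,\qquad z(0)=y_0
$$
lies in $W_\infty$ and satisfies the claimed bound. We have $y(t)-z(t)=\mu\int_0^tE(t-s)z(s)\,ds$. Exponential stability and Young's convolution inequality give $\|y\|_{L^2(Y)}\le C\|z\|_{L^2(Y)}$. It remains to apply Lions' theorem on $(0,\infty)$ to $\dot y=(A_\Pi-\mu I)y+(f+\mu y)$. ∎

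*Proof of Lemma 2.* Let $I$ be a compact interval of length at most $1$, and prescribe a value at its left endpoint. Consider the map that sends $y\in C(I;Y)$ to the solution $z$ of $\dot z=Az+(Ny+B)u$ with this initial value. By Lions' theorem and (7), its Lipschitz constant is at most $C\|u\|_{L^2(I)}$. Any interval $[0,T]$ can be divided into finitely many intervals on which this constant is less than $1$. Existence and uniqueness follow from the contraction principle.

Now let $J:=\mathcal J(u,y_0)\le\varepsilon$ and $y=S(u,y_0)$. Then
$$
\dot y=A_\Pi y+g+uNy,\qquad g:=\big(u+\tfrac1\alpha\langle\Pi B,y\rangle\big)B,\qquad\|g\|_{L^2(V^*)}\le CJ^{1/2}.
$$
On $[0,T]$, the function $y$ coincides with $L(y_0,\,g+\mathbf 1_{(0,T)}uNy)$. By Lemma 1 and (7),
$$
\|y\|_{L^\infty(0,T;Y)}\le C\big(\|y_0\|_Y+J^{1/2}\big)+C\varepsilon^{1/2}\|y\|_{L^\infty(0,T;Y)},
$$
with $C$ independent of $T$. Choose $\varepsilon\le1$ such that $C\varepsilon^{1/2}\le\frac12$, absorb the last term, and let $T\to\infty$. By (7), we get $\|uNy\|_{L^2(V^*)}\le C(\|y_0\|_Y+J^{1/2})$, and Lemma 1 gives the claim. ∎
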